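# A Nonsmooth Term Can Cancel the High-Order Speedup: Tight Conditional Time Bounds for Composite Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a composite objective $F=f+\psi$, adaptive tensor methods of order $p$ reach $\operatorname{dist}(0,\partial F(x))\le\epsilon$ in $\mathcal O(\epsilon^{-(p+1)/p})$ iterations. We ask whether any algorithm can turn this gain into running time. Our lower bounds assume the randomized Strong Exponential Time Hypothesis, together with subexponentially secure obfuscation and injective pseudorandom generators. Under these assumptions, for no $c>0$ is there an algorithm running in time $\epsilon^{-2+c}$ times a polynomial in the input length. This holds even when $f$ is a quadratic with bounded coefficients and $\psi$ is the indicator of the unit cube. It also holds for $\psi=\|\cdot\|_1$ and $f$ of any fixed order of smoothness. The exponent of the proximal gradient method is therefore optimal, whatever derivatives or history an algorithm uses.

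We then replace $\partial\psi$ by the $\delta$-subdifferential. Suppose that $f$ has a Lipschitz third derivative, that the epigraph of $\psi$ has a computable self-concordant barrier, and that the barrier problem is bounded below. We give an adaptive method that needs $\mathcal O(\epsilon^{-4/3}+\delta^{-1})$ iterations, each of polynomial arithmetic cost. A conditional lower bound has the same exponent throughout the range $\epsilon^2\le\delta\le\epsilon^{4/3}$.

## 1 Introduction

### 1.1 Motivation

The main argument for high-order methods in nonconvex optimization is their exponent. Gradient descent needs $\mathcal O(\epsilon^{-2})$ iterations, cubic regularization needs $\mathcal O(\epsilon^{-3/2})$ (Nesterov and Polyak, 2006), and methods of order $p$ need $\mathcal O(\epsilon^{-(p+1)/p})$ (Birgin et al., 2017). Convex constraints leave these counts unchanged (Cartis et al., 2012, 2020).

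He et al. (2025) obtain the same count for every simple convex term $\psi$. Their history-aware adaptive regularization method (HAR) chooses $\sigma_k$ from past Lipschitz estimates and solves

$$
\min_y\ \mathrm T_p(y;x^{k-1})+\frac{\sigma_k}{(p+1)!}\|y-x^{k-1}\|^{p+1}+\psi(y),\tag{1}
$$

where $\mathrm T_p$ is the Taylor polynomial of $f$. Their analysis treats (1) as one step, and their experiments are unconstrained with $p=2$.

It is natural to hope that better subproblem solvers will make the composite guarantee a guarantee on time. Hardness of solving (1) exactly does not exclude this. The subproblems can be solved inexactly, stored information may let consecutive subproblems share work, and an algorithm may avoid (1) altogether. This leads to the following question.

> Can high-order smoothness, combined with any use of history, make composite nonconvex optimization polynomially faster than the proximal gradient method?

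Under established hardness assumptions, we show that it cannot in the worst case. We also find how far the stopping criterion must be relaxed before a speedup returns.

### 1.2 Main contributions

Our central result is an unconditional reduction (Theorem 3.1). Consider a computation of $T$ steps whose intermediate states can be recognized efficiently. For every $\eta>0$, we encode it in a quadratic program of polynomial size on the unit cube. Every stationary point of accuracy $T^{-1/2-\eta}$, up to a factor polynomial in the input length, reveals the final state.

An exponent below two would therefore shorten every such computation, which Assumption 2.1 rules out. Theorem 3.2 states the resulting lower bounds for bound constraints and for $\ell_1$ regularization. They apply to all randomized algorithms, which may read the whole objective and depend polynomially on the dimension.

On the positive side, we allow an error $\delta$ in the subgradient inequality for $\psi$. Theorem 4.1 gives an adaptive third-order method for this criterion, assuming a computable barrier. Its iterations use only factorizations, linear solves and tensor contractions. On the unit cube, for $f$ with Lipschitz gradient and third derivative, the results are as follows.

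| Subgradient error | Arithmetic cost attained | Bit cost excluded under Assumption 2.1 |
|---|---|---|
| $\delta=0$ | $\epsilon^{-2}$ (proximal gradient) | $\epsilon^{-2+c}$ |
| $\delta=\epsilon^\theta$, $\ 4/3\le\theta\le2$ | $\epsilon^{-\theta}$ (Corollary 4.1) | $\epsilon^{-\theta+c}$ |
| $\delta=\epsilon^\theta$, $\ 0<\theta<4/3$ | $\epsilon^{-4/3}$ (Corollary 4.1) | $\epsilon^{-\theta+c}$ |

Here $c>0$ is arbitrary. Logarithms and polynomial factors in the input length are omitted. We do not claim tightness in the last row.

### 1.3 Related works

**Lower bounds for stationary points.** Carmon et al. (2020) prove that $\epsilon^{-(p+1)/p}$ is the optimal number of oracle calls in high dimension. A recent preprint proves the case $p=1$ in every dimension at least seven (arXiv:2612.39689). Oracle arguments cannot give our result, because one Hessian query reveals a quadratic.

Hollender and Zampetakis (2023) prove PLS-completeness for unconstrained stationary points. They ask for the computational complexity of high-order methods, including the constrained case. The work closest to ours is Fearnley et al. (2024), who show that KKT points of box-constrained quadratic programs are CLS-complete. Their theorem concerns exponentially small tolerances and does not determine the exponent of $1/\epsilon$.

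**Tractable methods with constraints.** Ye (1998) finds KKT points of quadratic programs with complementarity error $\delta$ in $\widetilde{\mathcal O}(1/\delta)$ iterations. Theorem 3.2 shows that this exponent is conditionally optimal. Interior-point methods attain $\epsilon^{-3/2}$ for complementarity-type criteria (Haeser et al., 2019; Dvurechensky and Staudigl, 2024). Section 4 reaches $\epsilon^{-4/3}$ under third-order smoothness, and Section 3 explains why such bounds do not extend to $\operatorname{dist}(0,\partial F)$.

**Origins of the techniques.** Our hardness argument for verifiable computations adapts that of Bitansky et al. (2015); see also Garg et al. (2016). Nested checkpoints go back to Bennett (1989). Making later terms push an unfinished coordinate in the right direction follows Carmon et al. (2020). Fearnley et al. (2024) use KKT conditions to simulate backpropagation, and Gu et al. (2020) use Fenchel–Young penalties to represent gates. Our cubic solver draws on Nesterov (2021) and on the "convex until proven guilty" principle of Carmon et al. (2017).

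## 2 Preliminaries

We consider

$$
\min_{x\in\mathbb R^n}F(x)=f(x)+\psi(x),
$$

where $f$ is smooth and $\psi$ is proper, closed and convex. We write $L_p$ for a Lipschitz constant of $\mathrm D^pf$. The set $\partial_\delta\psi(x)$ consists of all $\xi$ such that $\psi(y)\ge\psi(x)+\langle\xi,y-x\rangle-\delta$ for every $y$.

**Definition 2.1.** A point $x\in\operatorname{dom}\psi$ is *$(\epsilon,\delta)$-stationary* if $\|\nabla f(x)+\xi\|\le\epsilon$ for some $\xi\in\partial_\delta\psi(x)$. For $\delta=0$ we call it *$\epsilon$-stationary*. This is the criterion of He et al. (2025).

**Definition 2.2.** A point of a box is a *$\tau$-KKT point* of a function if no feasible direction $\pm e_i$ has directional derivative below $-\tau$. A *stretch* of a box is obtained by raising upper endpoints so that no side more than doubles. The box itself counts as a stretch.

When $\psi$ is the indicator of a box, every $\epsilon$-stationary point is an $\epsilon$-KKT point.

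A rational quadratic $q$ is *normalized* if the absolute values of its coefficients sum to at most $1/8$. Then $L_1\le1/4$ and $L_p=0$ for $p\ge2$. Moreover, $q$ varies by at most $1/4$ on $[0,1]^n$, and $\|\nabla q\|_\infty\le1/2$ on $[-2,2]^n$.

**Definition 2.3.** A *verifiable line* consists of an integer $T\ge1$ written in binary, a string $v_0$, and Boolean circuits $\mathsf S,\mathsf V$. It is promised that the strings $v_{t+1}=\mathsf S(v_t,t)$ satisfy

$$
\mathsf V(v,t)=1\iff v=v_t,\qquad 0\le t\le T.
$$

The task is to find $v_T$.

Throughout, $\ell$ denotes the input length. Following the line takes time $T\operatorname{poly}(\ell)$. Our lower bounds count bit operations of randomized algorithms that succeed with probability at least $2/3$.

**Assumption 2.1.**

1. *Randomized Strong Exponential Time Hypothesis.* For no $c>0$ can satisfiability of CNF formulas with $k$ variables be decided in randomized time $2^{(1-c)k}\operatorname{poly}(\ell)$.
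2. There exist an indistinguishability obfuscator and an injective length-doubling pseudorandom generator, both subexponentially secure. This means that, for some $\alpha>0$ and all large security parameters $\lambda$, circuits of size $2^{\lambda^\alpha}$ have distinguishing advantage at most $2^{-\lambda^\alpha}$.

An indistinguishability obfuscator is a randomized polynomial-time map on circuits. It preserves the function computed, and it makes equivalent circuits of equal size indistinguishable. See Impagliazzo and Paturi (2001) for the first assumption and Jain et al. (2021) for obfuscation.

Some assumption is unavoidable. If $\mathrm P=\mathrm{NP}$, then KKT points of box-constrained quadratic programs can be found in polynomial time.

## 3 Instance Design and Complexity Analysis

The difficulty is one of scale. To force $\epsilon^{-2}$ steps with a bounded objective, each step may release only about $\epsilon^2$ of objective value. The slope must exceed $\epsilon$, so the variables performing a step can move only about $\epsilon$. With a bounded Hessian, such small variables control only about $\epsilon^2$ of objective value, and an algorithm could skip past them.

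We therefore store checkpoints at many scales. A checkpoint that certifies $t$ steps has weight about $t\epsilon^2$ and amplitude about $\sqrt t\,\epsilon$. We first build a differentiable function with this structure and then convert it into a quadratic program.

The first lemma makes the circuits shallow. All circuits have fan-in two, and bits are written as $\pm1$.

**Lemma 3.1.** From a verifiable line one can compute, in polynomial time, integers $N,B\le\operatorname{poly}(\ell)$, a string $w_0$, and circuits $\mathsf{Succ},\mathsf{Mem}$ of depth $\mathcal O(\log N)$. Under the promise, there are strings $w_t\in\{\pm1\}^N$, $0\le t<B2^{2\ell+1}$, with the following properties.

1. $\mathsf{Mem}$ accepts exactly these strings, and $\mathsf{Succ}(w_t)=w_{t+1}$ whenever both are defined.
2. The number $t$ is written in fixed positions of $w_t$. For $t\ge BT$, so is $v_T$.

*Proof.* Use a counter with $2\ell+1$ bits and extend the line by $v_t=v_T$ for $t>T$. Let $\hat v_t$ consist of $v_t$, $t$, and all gate values of the extended verifier on $(v_t,t)$. A circuit $\mathsf C$ of polynomial size maps $\hat v_t$ to $\hat v_{t+1}$. Let $B$ be the least power of two exceeding its number of gates.

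For $0\le i<B$, let $w_{Bt+i}$ consist of $\hat v_t$, $i$, and a table of the gate values of $\mathsf C$ on $\hat v_t$. Entries after the $i$th hold a default value.

Membership is a conjunction of local gate checks, comparisons with $i$, and the check that the verifier accepts. The successor increments $i$ and fills the next entry. When $i=B-1$, it instead copies the output of $\mathsf C$ and resets $i$ and the table. These operations have logarithmic depth. ∎

**The checkpoint function.** Let $\rho(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Note that $\rho'\ge\rho$ wherever $\rho\le1/2$. For a *register* $b\in\mathbb R^N$ and a vector $o\in[-1,1]^N$, set

$$
\bar b_i=2\rho\Big(\frac{b_i+1}2\Big)-1,\qquad d(b)=4\sum_i\rho(2-|b_i|),
$$

$$
\Gamma(b,o)=\sum_i\Big[\frac12+o_i\Big(\rho\Big(\frac{b_i+6}{12}\Big)-\frac12\Big)\Big]\in[0,N].
$$

If $d(b)<4$, then $\bar b$ is a sign vector and is locally constant in $b$.

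Fix integers $K\ge2$ and $m\ge1$ with $K^m\le B4^\ell$. Let $\mathsf{Eq}$ test equality of two strings. Let $\mathsf{Next}_j(w,w')$ test that $\mathsf{Mem}$ accepts $w'$ and that the time in $w'$ exceeds the time in $w$ by $K^{j-1}$.

Extend all circuits to real inputs by replacing each gate with its multi-affine interpolant. Predicates are rescaled to take values in $[0,1]$. Since the depth is logarithmic, all partial derivatives on the cube are bounded by $\operatorname{poly}(N)$.

Level $j\in\{1,\dots,m\}$ has registers $b_{j,0},\dots,b_{j,K}$ and an input $I_j$. Put $I_m=w_0$ and define

$$
c_{j,0}=\mathsf{Eq}(I_j,\bar b_{j,0}),\qquad c_{j,r}=\mathsf{Next}_j(\bar b_{j,r-1},\bar b_{j,r})\quad(r\ge1),
$$

$$
s_{j,r}=c_{j,r}\,\rho\big(2-d(b_{j,r})\big),\qquad
l_{j,r}=c_{j,r}\,\rho\big(1-d(b_{j,r})/3\big),\qquad
\Pi_{j,r}=\prod_{0\le r'<r}s_{j,r'},
$$

$$
I_{j-1}=\sum_{r=1}^K\Big(\prod_{1\le r'<r}s_{j,r'}\Big)(1-s_{j,r})\,\bar b_{j,r-1}.\tag{2}
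$$

The switch $s_{j,r}$ records that a register is correct, and the lock $l_{j,r}$ holds it in place. Formula (2) passes the last correct register to the level below. It omits $s_{j,0}$, so $I_{j-1}$ depends only on level $j$.

The level below guides the next register through the functions

$$
\gamma_{j,r}=
\begin{cases}
\Gamma(b_{j,0},I_j),&r=0,\\
\Gamma(b_{1,r},\mathsf{Succ}(I_0)),&r\ge1,\ j=1,\\
\Pi_{j-1,K+1}\,\Gamma(b_{j,r},\bar b_{j-1,K}),&r\ge1,\ j\ge2.
\end{cases}
$$

There is an integer $P=\operatorname{poly}(N)$, *independent of $K$ and $m$*, that bounds every partial derivative of every $s_{j,r}$, $l_{j,r}$ and $\gamma_{j,r}$. Indeed, each component of (2) is multi-affine in the switches and the rounded registers, with values in $[-1,1]$. One register coordinate affects at most two switches in (2), and at most two factors of any $\Pi_{j,r}$.

Let $\kappa=3N(N+2)P$, and let $E$ be the least power of four with $E\ge30(K+3)(\kappa+N)P$. Define

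$$
R_j=\sum_{r=0}^K\Pi_{j,r}\big[\kappa\,l_{j,r}+(1-s_{j,r})\gamma_{j,r}\big],\qquad
U=\sum_{j=1}^mE^j\Big(R_j-\frac1{100}\sum_{r=0}^K\|b_{j,r}\|^2\Big).
$$

The function $R_j$ involves only levels $j-1$, $j$ and $j+1$. The weight ratio $E$ is linear in $K$, and this is what makes the final exponent tight.

**Lemma 3.2.** Assume the promise, and suppose that $\bar b_{m,K}\ne w_{K^m}$. Then there are a level $j$, a coordinate $y$ of that level, and a sign $\varsigma$ such that

$$
\varsigma y<2,\qquad \varsigma\,\frac{\partial U}{\partial y}\ge\frac{E^j}{30}.
$$

*Proof.* Call level $j$ *finished* if all its switches equal one. If $I_j=w_t$ and $s_{j,0}=\dots=s_{j,r}=1$, then induction on $r$ gives $\bar b_{j,r}=w_{t+rK^{j-1}}$. In particular, level $m$ is unfinished.

Consider an unfinished level $j$ with $I_j=w_t$ and $t+K^j\le K^m$. Let $r$ be the first index with $s_{j,r}<1$. Write $b=b_{j,r}$ and $o=w_{t+rK^{j-1}}$. There are two cases.

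* **Case A:** $\bar b=o$ and $d(b)<2$. Since $s_{j,r}<1$, we also have $d(b)>1$.
* **Case B:** $\bar b\ne o$ or $d(b)\ge2$. Then $s_{j,r}=0$ and $\nabla_bs_{j,r}=0$.

In Case B with $r\ge1$, formula (2) gives $I_{j-1}=w_{t+(r-1)K^{j-1}}$. If also $j\ge2$ and level $j-1$ is unfinished, we move to that level and repeat. Starting from level $m$, this process stops. If it stops in Case B, then the second argument of $\Gamma$ in $\gamma_{j,r}$ equals $o$, and any prefactor equals one.

Let $\partial$ denote differentiation with respect to $b$ in a direction $o_ie_i$, to be chosen below. We first bound the contributions of the neighboring levels.

The function $R_{j-1}$ depends on $b$ only through $s_{j-1,0}$, $l_{j-1,0}$ and $\gamma_{j-1,0}$. Its derivatives with respect to these quantities are bounded by $(K+1)(\kappa+N)$, $\kappa$ and $1$. Hence

$$
|\partial R_{j-1}|\le(K+3)(\kappa+N)P\le E/30.\tag{3}
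$$

The terms of $R_{j+1}$ that involve $b$ are nonnegative multiples of $s_{j,r}$. In Case B they vanish to first order. In Case A, the vector $\bar b$ is locally constant and $\partial s_{j,r}\ge0$. In both cases,

$$
\partial R_{j+1}\ge0.\tag{4}
$$

Absent levels contribute nothing. The terms of $R_j$ with index below $r$ have zero derivative.

*Case A.* Choose $i$ with $4\rho(2-|b_i|)>1/N$. Then $0<o_ib_i<2$ and $\rho(2-|b_i|)<1/2$, so $\partial d\le-1/N$. Since $\rho'\ge4/3$ on $[1/3,2/3]$, it follows that $\partial l_{j,r}\ge4/(9N)$.

Differentiating the later products $\Pi_{j,r'}$ gives nonnegative terms. The later switches and locks are locally constant in $b$. The weights $\Pi_{j,r'}(1-s_{j,r'})$ sum to at most one. Therefore

$$
\partial R_j\ge\frac{4\kappa}{9N}-NP-P\ge1.
$$

Together with (3) and (4), this gives $\partial U\ge E^j(1-1/25-1/30)$.

*Case B.* Choose $i$ with $\beta:=o_ib_i<2$. Such an index exists, since otherwise $\bar b=o$ and $d(b)=0$.

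The terms of $R_j$ with index above $r$ vanish to first order. If $r\ge1$, then $\partial I_{j-1}=0$ by (2). The lock has zero derivative unless $d(b)<3$ and $\bar b=o$, and in that event $\partial l_{j,r}\ge0$. Thus the contribution of level $j$ to $\partial U/E^j$ is at least

$$
\frac1{12}\rho'\Big(\frac{\beta+6}{12}\Big)-\frac\beta{50}.
$$

This is at least $1/9-1/25$ for $0\le\beta<2$, at least $5/72$ for $-4\le\beta\le0$, and at least $2/25$ for $\beta<-4$. All three numbers exceed $1/15$. By (3) and (4), $\partial U\ge E^j/30$. ∎

**Conversion into a quadratic program.** Let $\operatorname{hub}(a)=a^2/4$ for $|a|\le2$, and $\operatorname{hub}(a)=|a|-1$ otherwise. A *network* with input $y$ is a list of gates

$$
u_g=\phi_g(a_g),\qquad a=\mathbf Au+\mathbf By+\mathbf c.
$$

Each $a_g$ involves only inputs and earlier gates. Its coefficients are rational, and their absolute values sum to at most $C=10$. The last gate is the output.

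Each activation $\phi_g(a)$ is one of $a$, $a+\rho(a)$ and $2a+\operatorname{hub}(a)$. These functions vanish at zero and are affine on each side of $[-2,2]$. Their derivatives lie in $[1,3]$ and are $6$-Lipschitz.

Each $R_j$ is computed by a network with $\operatorname{poly}(K,N)$ gates and depth $\mathcal O(\log(KN))$. To see this, obtain $\rho$ and $\operatorname{hub}$ by subtracting linear terms from the activations, and use

$$
\rho(2-|u|)=\rho(2-u)+\rho(2+u)-1,\qquad
uu'=\operatorname{hub}(u+u')-\operatorname{hub}(u-u')\quad(|u|,|u'|\le1).
$$

Long sums and products are computed by balanced trees. Factors bounded by $\operatorname{poly}(N)$ are scaled into $[-1,1]$ before multiplication, and the scale is restored by repeated doubling.

**Lemma 3.3.** Let $R$ be computed by a network with $J$ gates and depth $D$, and put $Z=J(4C)^{D+1}$. Given rational $\zeta\in(0,1)$ and $Y\ge1$, one can construct a rational quadratic $G(y,z)$, a box for $z$, and $\tau>0$ with the following properties.

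1. The dimension of $z$, the magnitudes of the coefficients, and $1/\tau$ are at most $\operatorname{poly}(Z,1/\zeta)$. The construction time is polynomial in $Z$, $1/\zeta$ and the length of the data.
2. Each side of the box has length at least $Y$, and its endpoints have magnitude at most $Y\operatorname{poly}(Z)$.
3. If $\|y\|_\infty\le Y$ and $z$ is a $\tau$-KKT point of $G(y,\cdot)$ on a stretch of the box, then $\|\nabla_yG(y,z)+\nabla R(y)\|_\infty\le\zeta$.

*Proof.* Let $W\ge2Z+2$ be an integer. Let $\tilde\phi_g$ interpolate $\phi_g$ linearly on the grid of mesh $1/W$ in $[-2,2]$, and let it equal $\phi_g$ elsewhere. Define

$$
G_0(y,u)=W\sum_g\Big[\int_0^{a_g}\tilde\phi_g+\int_0^{u_g}\tilde\phi_g^{-1}-a_gu_g\Big]-u_J.
$$

Restrict $u_g$ to $[-V_g,V_g]$, where $V_g=(12C)^{\operatorname{depth}(g)}Y$ and the inputs have depth zero. On any stretch we have $|a_g|\le V_g/4$, and hence $|\tilde\phi_g(a_g)|\le V_g-3$.

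*Step 1: removing the splines.* Each integral is a continuously differentiable quadratic spline with $\mathcal O(W)$ knots in $[-5,5]$. Since $t_+^2=t^2-(-t)_+^2$, we can write

$$
G_0=\text{quadratic}-\sum_k\frac{\mu_k}2(\alpha_k)_+^2,\qquad0<\mu_k\le3W.
$$

There are $\mathcal O(JW)$ terms. Each $\alpha_k$ is, up to sign, the difference between a knot and some $a_g$ or $u_g$.

Replace the $k$th term by $\mu_k(t_k^2/2-t_k\alpha_k)$, where $t_k\in[0,\,3(12C)^DY+5]$ is a new variable. This defines $G$, with $z=(u,t)$.

The interval for $t_k$ contains $(\alpha_k)_+$. The KKT condition in $t_k$ therefore gives $\mu_k|t_k-(\alpha_k)_+|\le\tau$. Consequently, the derivatives of $G$ and $G_0$ in $(y,u)$ differ by $\mathcal O(JW\tau)$. In particular, $u$ is a $\tau'$-KKT point of $G_0(y,\cdot)$ with $\tau'=\mathcal O(JW\tau)$. We take $\tau$ small enough that $\tau'\le1$.

*Step 2: bounding the multipliers.* Put $e_g=\tilde\phi_g^{-1}(u_g)-a_g$ and $\pi=We$. Write $u_g-\tilde\phi_g(a_g)=\theta_ge_g$, where $\theta_g\in[1,3]$ is a secant slope of $\tilde\phi_g$. If $e_g=0$, take a one-sided slope. With $\Theta=\operatorname{diag}(\theta_g)$ and $\mathbf e$ the last unit vector,

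$$
\nabla_uG_0=\pi-\mathbf A^\top\Theta\pi-\mathbf e,\qquad\nabla_yG_0=-\mathbf B^\top\Theta\pi.\tag{5}
$$

Let $\bar\pi$ solve $\bar\pi=2\cdot\mathbf1+3|\mathbf A|^\top\bar\pi$, where absolute values are taken entrywise. Since $|\mathbf A|^D=0$, we have $\|\bar\pi\|_1\le Z$. We show by backward induction that each $u_g$ is interior and that $|\pi_g|\le\bar\pi_g$.

Assume this for all later gates. Then $|(\mathbf A^\top\Theta\pi+\mathbf e)_g|\le\bar\pi_g-1$. If $u_g$ were an endpoint, then $e_g$ would have the sign of $u_g$ and magnitude at least one. By (5), the inward derivative would be at most $Z-W<-1$, contradicting the KKT condition. So $u_g$ is interior, and $|\partial G_0/\partial u_g|\le\tau'$ gives $|\pi_g|\le\bar\pi_g$.

*Step 3: comparison with the chain rule.* Let $a^*$ be the true arguments of the gates at $y$, and put $\Theta^*=\operatorname{diag}(\phi_g'(a_g^*))$. We have $u_g=\tilde\phi_g(a_g+e_g)$ and $|e_g|\le Z/W$. The interpolants and their slopes have error $\mathcal O(1/W)$. Forward induction therefore gives

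$$
\|a-a^*\|_\infty+\|\Theta-\Theta^*\|=\mathcal O(Z^2/W).
$$

By the chain rule, $\nabla R=\mathbf B^\top\Theta^*\pi^*$, where $\pi^*=\mathbf A^\top\Theta^*\pi^*+\mathbf e$. The inverse of $\mathrm I-\mathbf A^\top\Theta^*$ has $\ell_1$ operator norm at most $Z$. Comparing with (5), we obtain

$$
\|\nabla_yG+\nabla R\|_\infty=\mathcal O(Z^4/W+Z^2JW\tau).
$$

Choose $W$ to be a large constant multiple of $Z^4/\zeta$, and then choose $\tau$ to be a small constant multiple of $\zeta/(Z^2JW)$. ∎

**Theorem 3.1.** For every $\eta>0$, a polynomial-time algorithm maps a verifiable line to a normalized quadratic $q$ in $n\le\operatorname{poly}(\ell)$ variables and a rational number $\epsilon_0$ with

$$
\frac{T^{-1/2-\eta}}{\operatorname{poly}(\ell)}\le\epsilon_0\le\frac1{100}.
$$

Under the promise, $v_T$ can be computed in polynomial time from any rational $\epsilon_0$-KKT point of $q$ on any stretch of $[0,1]^n$. The polynomials depend on $\eta$.

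*Proof.* Put $P_1=300(\kappa+N)P$ and $K=P_1^{\lceil1/\eta\rceil}$. Then $K=\operatorname{poly}(\ell)$ and $E\le KP_1\le K^{1+\eta}$. By padding short inputs, we may assume $K\le2^\ell$. Let $m$ be least with $K^m\ge BT$. Then $K^m\le KBT\le B4^\ell$, and

$$
E^m\le T^{1+\eta}\operatorname{poly}(\ell).\tag{6}
$$

Restrict the coordinates of level $j$ to $[-Y_j,Y_j]$, where $Y_j=4E^{(m-j)/2}$. Apply Lemma 3.3 to $R_j$ with $Y=3Y_{j-1}$ and $\zeta=1/(300E)$. Here $Z=\operatorname{poly}(\ell)$, because the networks have logarithmic depth. Call the result $G_j$, let $\tau$ be the smallest of the resulting tolerances, and set

$$
Q=\sum_{j=1}^mE^j\Big(G_j+\frac1{100}\sum_r\|b_{j,r}\|^2\Big).
$$

Map every interval affinely onto $[0,1]$. Since $E^jY_{j-1}^2=16E^{m+1}$ for every $j$, the absolute values of the new coefficients sum to at most $E^m\operatorname{poly}(\ell)$. Hence $q=Q/\Xi$ is normalized for a computable integer $\Xi$ with $E^m\le\Xi\le E^m\operatorname{poly}(\ell)$. Put

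$$
\tau_0=\min\{\tau,1/100\},\qquad\epsilon_0=\tau_0E^{m/2}/\Xi.
$$

The stated bounds on $\epsilon_0$ follow from (6).

Consider an $\epsilon_0$-KKT point of $q$. The registers of level $j$ and the auxiliary variables of $G_j$ have intervals of length at least $Y_j$. In the original coordinates, they satisfy the KKT conditions of $Q$ with tolerance $\epsilon_0\Xi/Y_j\le\tau_0E^j$.

Lemma 3.3 thus applies to every $G_j$. For a register coordinate $y$ of level $j$, it gives

$$
\Big|\frac{\partial Q}{\partial y}+\frac{\partial U}{\partial y}\Big|\le3\zeta E^{j+1}=\frac{E^j}{100}.
$$

If $\varsigma y<2$, then the direction $\varsigma$ is feasible, so $\varsigma\,\partial U/\partial y\le E^j/50$. By Lemma 3.2, $\bar b_{m,K}=w_{K^m}$. This string contains $v_T$. ∎

**Complexity analysis.** It remains to show that verifiable lines cannot be shortened.

**Lemma 3.4.** Under Assumption 2.1, for no $c>0$ can verifiable lines be solved in randomized time $T^{1-c}\operatorname{poly}(\ell)$.

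*Proof.* Let $\mathsf G$ be the generator. The tree construction of pseudorandom functions yields from $\mathsf G$ a subexponentially secure *puncturable* function $\mathsf F$ with $\lambda$-bit values (see Sahai and Waters, 2014). This means that a key punctured at a chosen point evaluates $\mathsf F$ everywhere else, while the value at that point remains indistinguishable from uniform. Decrease $\alpha$ so that it serves for all three primitives.

Given a formula $\varphi$ with $k$ variables, set $T=2^k-1$ and $\lambda=\lceil|\varphi|^{2/\alpha}\rceil$. Identify $0,\dots,T$ with the assignments, and choose a random key for $\mathsf F$. Define

$$
\mathsf P(v,t)=\begin{cases}\mathsf F(t+1),&\varphi(t)=0\text{ and }v=\mathsf F(t),\\ \bot,&\text{otherwise.}\end{cases}
$$

Let $\mathsf S$ be an obfuscation of $\mathsf P$, padded to the size of the largest circuit used below. Let $\mathsf V$ test that $\mathsf S\ne\bot$, and let $v_0=\mathsf F(0)$. Run the supposed solver within its time bound. Answer "unsatisfiable" exactly when its output $v$ satisfies $\mathsf V(v,T)=1$.

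If $\varphi$ is unsatisfiable, the promise holds, and the answer is correct with probability at least $2/3$.

Now suppose that $\varphi(u)=1$. For $u\le j\le T$, let $\mathsf P_j$ behave like $\mathsf P$ but reject all times in $[u,j]$. Then $\mathsf P_u$ is equivalent to $\mathsf P$. For $j<T$, the circuit $\mathsf P_j$ uses $\mathsf F(j+1)$ only in its test at time $j+1$. We pass from $\mathsf P_j$ to $\mathsf P_{j+1}$ in four steps.

1. Puncture the key at $j+1$. Replace that test by $\mathsf G(v)=y$, where $y=\mathsf G(\mathsf F(j+1))$. By injectivity, the function computed is unchanged.
2. Replace $\mathsf F(j+1)$ by a uniform string.
3. Replace $y$ by a uniform string of length $2\lambda$.
4. Replace the circuit by $\mathsf P_{j+1}$. The two are equivalent unless $y$ lies in the range of $\mathsf G$, which has probability $2^{-\lambda}$.

The punctured key still evaluates $v_0$. For large formulas, the whole experiment has size below $2^{\lambda^\alpha}$. Each step therefore changes the probability of answering "unsatisfiable" by $\mathcal O(2^{-\lambda^\alpha})$.

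With $\mathsf P_T$ this probability is zero. With $\mathsf P$ it is thus $\mathcal O(T2^{-\lambda^\alpha})=o(1)$. We have decided satisfiability in time $2^{(1-c)k}\operatorname{poly}(|\varphi|)$, a contradiction. ∎

For the $\ell_1$ case, fix $p\ge1$ and a $C^{p+1}$ piecewise polynomial function $\operatorname{sat}$ with rational data. We require that $\operatorname{sat}(t)=t$ on $[-1,1]$, that $0\le\operatorname{sat}'\le1$, and that $|\operatorname{sat}|\le2$. For a normalized quadratic $q$, define

$$
f_q(x)=q(\operatorname{sat}(x))-\sum_i\operatorname{sat}(x_i),
$$

where $\operatorname{sat}$ acts on each coordinate. The constants $L_1,\dots,L_p$ of $f_q$ are bounded independently of $q$ and $n$. The objective $F=f_q+\|\cdot\|_1$ satisfies $F(0)-\inf F\le1$.

**Theorem 3.2.** Suppose that Assumption 2.1 holds, and let $c>0$. No randomized algorithm accomplishes any one of the following tasks for all normalized quadratics $q$ and all rational $\epsilon\in(0,1)$.

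1. Find an $\epsilon$-stationary point of $q$ on $[0,1]^n$ in time $\epsilon^{-2+c}\operatorname{poly}(\ell)$.
2. Find an $\epsilon$-stationary point of $f_q+\|\cdot\|_1$ in time $\epsilon^{-2+c}\operatorname{poly}(\ell)$.
3. For a fixed rational $\theta\in(0,2]$, find an $(\epsilon,\epsilon^\theta)$-stationary point of $q$ on $[0,1]^n$ in time $\epsilon^{-\theta+c}\operatorname{poly}(\ell)$.

*Proof.* We may assume that $c$ is small. Apply Theorem 3.1 with $\eta=c/8$. In each case we obtain an $\epsilon_0$-KKT point on a stretch of the cube in time

$$
\epsilon_0^{-2+c}\operatorname{poly}(\ell)\le T^{1-c/4}\operatorname{poly}(\ell),
$$

which contradicts Lemma 3.4.

*Task 1.* Take $\epsilon=\epsilon_0$.

*Task 2.* Let $x$ be $\epsilon_0$-stationary and put $y=\operatorname{sat}(x)$. Then $\partial_if_q(x)=\operatorname{sat}'(x_i)(\partial_iq(y)-1)\le0$, so no $x_i$ is negative. Three possibilities remain.

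* If $x_i=0$, stationarity gives $\partial_iq(y)\ge-\epsilon_0$.
* If $0<x_i\le1$, it gives $|\partial_iq(y)|\le\epsilon_0$.
* If $x_i>1$, then $y_i\ge1$, and $\partial_if_q(x)+1$ is a convex combination of $\partial_iq(y)$ and $1$. Hence $\partial_iq(y)\le\epsilon_0$.

Thus $y$ is an $\epsilon_0$-KKT point on the stretch $\prod_i[0,\max\{1,y_i\}]$.

*Task 3.* Put $\epsilon_1=\epsilon_0/3$ and choose a rational $\epsilon\in[\epsilon_1^{2/\theta}/2,\ \epsilon_1^{2/\theta}]$. The running time is at most $\epsilon_0^{-2+c}\operatorname{poly}(\ell)$. The output $x$ is $(\epsilon_1,\epsilon_1^2)$-stationary, with some vector $\xi$ as in Definition 2.1.

If $x_i<1-\epsilon_1$, then the subgradient inequality at $x+\epsilon_1e_i$ gives $\xi_i\le\epsilon_1$. Hence $\partial_iq(x)\ge-2\epsilon_1$. Likewise, $\partial_iq(x)\le2\epsilon_1$ if $x_i>\epsilon_1$.

Round every coordinate within $\epsilon_1$ of an endpoint to that endpoint. Each partial derivative changes by at most $\epsilon_1$, so the result is an $\epsilon_0$-KKT point. ∎

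Dividing the time bound by the iteration count gives a consequence for tensor methods.

**Corollary 3.1.** Suppose that Assumption 2.1 holds, and let $p\ge2$ and $c>0$. Consider an exact or inexact implementation of HAR, or any other method, that finds $\epsilon$-stationary points of normalized quadratics on the cube in $\epsilon^{-(p+1)/p}\operatorname{poly}(\ell)$ iterations. Its average time per iteration cannot be bounded by $\epsilon^{-(p-1)/p+c}\operatorname{poly}(\ell)$.

**Remark 3.1.** The exponent two is attained in bit operations. Let $x^+$ be the projection of $x-\nabla q(x)$ onto the cube. Then $x^+$ is $2\|x^+-x\|$-stationary, and $q(x^+)\le q(x)-\frac78\|x^+-x\|^2$. Stop when $\|x^+-x\|\le\epsilon/2$, and otherwise round $x^+$ down to a grid of mesh $\epsilon^2/(100n)$. This takes $\mathcal O(\epsilon^{-2})$ iterations of polynomial bit cost. The first inequality also extends the lower bound to the projected gradient criterion $\|x^+-x\|\le\epsilon$.

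## 4 Recovering the Speedup with Approximate Subgradients

We now attain the exponent in Theorem 3.2(3) for every $\theta\in[4/3,2]$. This section uses no hardness assumption. It counts arithmetic operations, including square roots, and evaluations of derivatives. We do not analyze rounding errors.

Write $z=(x,t)$. Let $\mathcal B$ be a nondegenerate $\nu$-self-concordant barrier for $\operatorname{epi}\psi$, with $\nu\ge1$ and local norm $\|h\|_z=\langle\nabla^2\mathcal B(z)h,h\rangle^{1/2}$. We use the following facts about interior points $z,z'$ (Nesterov, 2018, Chapter 5).

* If $r=\|h\|_z<1$, then $z+h$ is interior and $\mathcal B(z+h)\le\mathcal B(z)+\langle\nabla\mathcal B(z),h\rangle-r-\ln(1-r)$.
* If $r=\|z'-z\|_z$, then $\langle\nabla\mathcal B(z')-\nabla\mathcal B(z),z'-z\rangle\ge r^2/(1+r)\ge r-1$.
* We have $\|\nabla\mathcal B(z)\|_z^*\le\sqrt\nu$, and $\langle\nabla\mathcal B(z),y-z\rangle\le\nu$ for all $y\in\operatorname{epi}\psi$.

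Applying the last two facts at $z'=(z+y)/2$ gives

$$
\langle\nabla\mathcal B(z),y-z\rangle+\|y-z\|_z\le2\nu+2,\qquad y\in\operatorname{epi}\psi.\tag{7}
$$

Set $\mu=\delta/(5\nu)$ and $\Phi(z)=f(x)+t+\mu\mathcal B(z)$. Regard $f$ as a function of $z$, and let $\mathrm J$ be the projector onto the $x$ coordinates. Given an estimate $M$ of $L_3$, define

$$
\omega=\min\{\mu,M^{-1/3}\epsilon^{4/3}\},\qquad S=\frac\mu\omega\nabla^2\mathcal B(z)+\sqrt{\frac M\omega}\,\mathrm J,\tag{8}
$$

$$
g=\frac{\nabla\Phi(z)}\omega,\qquad H=\frac{\nabla^2f(z)}\omega,\qquad\mathcal T=\frac{\mathrm D^3f(z)}\omega.\tag{9}
$$

Write $\|h\|_S=\langle Sh,h\rangle^{1/2}$. The local model is

$$
\Omega(h)=\langle g,h\rangle+\tfrac12\langle Hh,h\rangle+\tfrac16\mathcal T[h]^3+\|h\|_S^2.
$$

We never need to minimize this model. The following alternative is enough.

**Lemma 4.1.** Let $S\succ0$ and $H\preceq\Lambda S$, where $\Lambda\ge0$. In $\mathcal O(n^3\log(2+\Lambda))$ operations one can find $h$ with $\|h\|_S\le1/2$ such that one of the following holds:

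* (a) $\Omega(h)\le-10^{-7}$;
* (b) $\|g+Hh+\frac12\mathcal T[h,h]\|_S^*\le1/2$.

*Proof.* Suppose first that $H+4S$ is not positive definite. Symmetric elimination then finds $h$ with $\|h\|_S=1/2$ and $\langle Hh,h\rangle\le-1$. The average of $\Omega(h)$ and $\Omega(-h)$ is at most $-1/4$, which gives (a).

Otherwise, put $A=H+5S\succ S$. Then

$$
\Omega(h)\le\langle g,h\rangle+\tfrac12\|h\|_A^2+\tfrac16\mathcal T[h]^3.
$$

Let $c_0=1/500$ and $\beta=\|g\|_A^*$. If $\beta\ge c_0$, set $u=-A^{-1}g/\beta$. The cubic terms cancel in the average

$$
\tfrac89\Omega(c_0u/2)+\tfrac19\Omega(-c_0u)\le\tfrac19\big(-3\beta c_0+\tfrac32c_0^2\big)\le-c_0^2/6.
$$

One of these two points therefore satisfies (a).

If $\beta<c_0$, start from $h_0=0$ and iterate

$$
h_{i+1}=-A^{-1}\big(g+\tfrac12\mathcal T[h_i,h_i]\big).
$$

As long as successive differences shrink by a factor of at least two in the $A$-norm, we have $\|h_i\|_A\le2c_0$ and

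$$
\|g+Hh_i+\tfrac12\mathcal T[h_i,h_i]\|_S^*=\|A(h_i-h_{i+1})-5Sh_i\|_S^*\le\sqrt{\Lambda+5}\,2^{-i}c_0+10c_0.
$$

Hence (b) holds after $\mathcal O(\log(2+\Lambda))$ steps, unless the contraction fails first.

At the first failure, $\|h_{i+1}-h_i\|_A>\frac12\|h_i-h_{i-1}\|_A$. Moreover,

$$
A(h_{i+1}-h_i)=-\tfrac12\mathcal T[h_i-h_{i-1},\,h_i+h_{i-1}].
$$

Let $u,v,w$ be the vectors $h_{i+1}-h_i$, $h_i-h_{i-1}$ and $h_i+h_{i-1}$, each normalized in the $A$-norm. Then $|\mathcal T[u,v,w]|>1/(4c_0)=125$. The polarization identity reads

$$
\sum_{\varsigma\in\{\pm1\}^3}\varsigma_1\varsigma_2\varsigma_3\,\mathcal T[\varsigma_1u+\varsigma_2v+\varsigma_3w]^3=48\,\mathcal T[u,v,w].
$$

It shows that one of the eight points $h=(\pm u\pm v\pm w)/6$ has $\mathcal T[h]^3\le-125/36$. This point satisfies $\|h\|_A\le1/2$ and

$$
\Omega(h)\le\frac{c_0}2+\frac18-\frac{125}{216}<-\frac14,
$$

which gives (a). ∎

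As in HAR, the method keeps a nondecreasing Lipschitz estimate and takes a null step when that estimate proves too small.

> **Algorithm 1: Adaptive third-order barrier method**
>
> **Input:** an interior point $z=z^0$ of $\operatorname{epi}\psi$, an estimate $M=M_0>0$, and tolerances $\epsilon,\delta>0$.
>
> **Repeat:**
> 1. Form (8) and (9), and compute $h=(h_x,h_t)$ by Lemma 4.1.
> 2. In case (a), replace $z$ by $z+h$ if $\Phi(z+h)\le\Phi(z)-10^{-7}\omega$. Otherwise double $M$.
> 3. In case (b), put $v=S^{-1}(g+Hh+\frac12\mathcal T[h,h])$. Let $\xi$ be the $x$ part of $\mu(\nabla\mathcal B(z)-\nabla^2\mathcal B(z)v)$. Return $x+h_x$ if $\|\nabla f(x+h_x)+\xi\|\le\epsilon$. Otherwise double $M$.

**Theorem 4.1.** Suppose that $\mathrm D^3f$ is $L_3$-Lipschitz and that $\Delta_\delta=\Phi(z^0)-\inf\Phi$ is finite. Put $\overline M=\max\{M_0,2L_3\}$. Algorithm 1 returns an $(\epsilon,\delta)$-stationary point within

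$$
1+\log_2\frac{\overline M}{M_0}+10^7\Delta_\delta\max\Big\{\frac{5\nu}\delta,\ \frac{\overline M^{1/3}}{\epsilon^{4/3}}\Big\}
$$

iterations. Each iteration evaluates $f$, $\mathcal B$ and the required derivatives at no more than two points. It also performs $\mathcal O\big(n^3\log(2+\|\nabla^2f(x)\|/\sqrt{M\omega})\big)$ arithmetic operations.

*Proof.* Since $\omega\le\mu$, we have $\|h\|_z\le\|h\|_S\le1/2$. All trial points are therefore interior. The cost per iteration follows from Lemma 4.1 with $\Lambda=\|\nabla^2f(x)\|/\sqrt{M\omega}$.

*The output is correct.* In case (b), let $\hat\xi=\mu(\nabla\mathcal B(z)-\nabla^2\mathcal B(z)v)$. The definition of $v$ gives

$$
\big(\nabla\mathrm T_3(x+h_x;x),\,1\big)+\hat\xi=\sqrt{M\omega}\,\mathrm Jv.\tag{10}
$$

Thus $\hat\xi=(\xi,-1)$. Since $\|v\|_z\le\|v\|_S\le1/2$, inequality (7) shows that every $y\in\operatorname{epi}\psi$ satisfies

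$$
\langle\hat\xi,y-z-h\rangle\le\mu(2\nu+2)+\tfrac\mu2\big(\sqrt\nu+\tfrac12\big)\le\delta.
$$

Take $y=(x',\psi(x'))$ and use $t+h_t\ge\psi(x+h_x)$. This proves that $\xi\in\partial_\delta\psi(x+h_x)$, so any returned point is $(\epsilon,\delta)$-stationary.

*No doubling occurs once $M\ge L_3$.* By (8),

$$
M\|h_x\|^4\le\omega\|h\|_S^4,\qquad\mu\|h\|_z^2\le\omega\|h\|_S^2.
$$

Also, $-r-\ln(1-r)\le\frac56r^2$ for $0\le r\le1/2$. The Taylor remainders of $f$ and $\mu\mathcal B$ therefore sum to at most $\omega(\frac1{96}+\frac56)\|h\|_S^2$. Hence $\Phi(z+h)-\Phi(z)\le\omega\,\Omega(h)$, and the test in case (a) is passed.

In case (b), identity (10) and the Taylor bound for the gradient give

$$
\|\nabla f(x+h_x)+\xi\|\le\sqrt{M\omega}\,\|\mathrm Jv\|+\frac M6\|h_x\|^3\le\Big(\frac12+\frac1{48}\Big)M^{1/4}\omega^{3/4}\le\epsilon.
$$

*Counting iterations.* It follows that $M\le\overline M$ throughout, so there are at most $\log_2(\overline M/M_0)$ doublings. Every other iteration except the last decreases $\Phi$ by at least $10^{-7}\min\{\mu,\overline M^{-1/3}\epsilon^{4/3}\}$. This gives the stated bound. ∎

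**Corollary 4.1.** Let $\psi$ be the indicator of a compact convex body $X$ with a $\nu$-self-concordant barrier $\mathcal B_X$ minimized at $x^0$. Suppose that $\mathrm D^3f$ is $L_3$-Lipschitz, and put $\Delta=f(x^0)-\min_Xf$. Algorithm 1 finds an $(\epsilon,\delta)$-stationary point in

$$
\mathcal O\Big(1+\log\frac{\overline M}{M_0}+\frac{\nu\Delta}\delta+\frac{\overline M^{1/3}\Delta}{\epsilon^{4/3}}\Big)
$$

iterations. For the unit cube one may take $\nu=2n$.

*Proof.* Use $\mathcal B(x,t)=\mathcal B_X(x)-\ln t$, whose parameter is $\nu+1$, and start from $z^0=(x^0,\mu)$. This point minimizes $t+\mu\mathcal B$, so $\Delta_\delta\le\Delta$. ∎

**Remark 4.1.** Cartis et al. (2012) measure criticality by

$$
\chi(x)=\max\{-\langle\nabla f(x),d\rangle:\ x+d\in X,\ \|d\|\le1\}.
$$

An $(\epsilon,\delta)$-stationary point has $\chi(x)\le\epsilon+\delta$. Under the hypotheses of Corollary 4.1, the target $\chi(x)\le\epsilon$ is therefore reached in $\mathcal O(\epsilon^{-4/3})$ iterations of polynomial arithmetic cost. Under Assumption 2.1, the target $\operatorname{dist}(0,\partial F(x))\le\epsilon$ requires exponent two. Exact tensor steps give the same iteration bound for both targets, so that bound hides the difference.

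## 5 Conclusion

Under Assumption 2.1, bound constraints or an $\ell_1$ term are enough to remove the worst-case advantage of high-order methods in the exponent of the running time. No order of smoothness and no use of history improves on the exponent two of the proximal gradient method. The advantage returns when subgradients of $\psi$ may be approximate. On the cube, our upper and lower exponents agree for $\epsilon^2\le\delta\le\epsilon^{4/3}$.

Two questions remain open. The first is whether the obfuscation assumption can be weakened. Any other proof of the conclusion of Lemma 3.4 would suffice, since Theorem 3.1 is unconditional. The second is which nonsmooth terms $\psi$ permit an exponent below two when $\delta=0$.
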